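# Lipschitzian Selections and Exact Lipschitzian Bounds for Variational Systems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solution maps to parametric generalized equations in Hilbert spaces. The base is strictly differentiable, and the convexity defect of the graph of the field satisfies a square Dini condition, as it does for convex and prox-regular graphs. Under the surjectivity or regularity hypotheses of Mordukhovich's characterization of Lipschitzian stability, we prove that the Lipschitz-like property is equivalent to a Kirszbraun-type extension property for Lipschitzian selections. In the surjective case, and for subsmooth graphs under a qualification condition, neither normal compactness nor finite dimensionality is needed. In these two cases every nearby solution lies on a selection whose constant is arbitrarily close to the exact Lipschitzian bound. The square Dini condition is optimal among moduli $\omega$ with $\omega(t)/t$ nonincreasing, and Hilbert spaces cannot be replaced by reflexive ones.

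*Keywords:* Variational systems, coderivatives, Lipschitz-like property, exact bounds, Lipschitzian selections

*Mathematics Subject Classification:* 49J53, 54C65, 90C31

## 1. Introduction

Consider the parametric generalized equation $0\in f(x,y)+Q(x,y)$ with a single-valued *base* $f\colon X\times Y\to Z$ and a set-valued *field* $Q\colon X\times Y\rightrightarrows Z$. Our subject is its *solution map*

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(x,y)\}\tag{1}$$

near a point $(\bar x,\bar y)\in\operatorname{gph}S$.

Mordukhovich [18, Theorem 4.1] characterized the Lipschitz-like property of $S$ in Asplund spaces through adjoint generalized equations. His theorem covers two situations: either $\nabla_xf(\bar x,\bar y)$ is surjective and $Q=Q(y)$, or $Q$ is normally regular. The field must be sequentially normally compact (SNC). Necessity requires an additional normality or qualification condition, and the exact bound $\operatorname{lip}S(\bar x,\bar y)$ is computed when $\dim X<\infty$. Later work relaxed these hypotheses by metric methods [1, 9] and by directional coderivatives [10].

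We strengthen the *conclusion*. The Lipschitz-like property compares two parameters at a time, and it does not say that solutions can be chosen consistently for all of them. For several classes of subdifferential fields it forces local uniqueness; see [9] and the recent papers [11, 20]. When solutions are not isolated, one asks instead for single-valued *selections* of $S$.

The closest result known to us is Dontchev's extension of the Bartle–Graves theorem [8], [9, Section 5J]. For metrically regular systems with convex-graph fields, it gives a selection that is continuous and is calm at the reference point. Steiner points give Lipschitzian selections of Lipschitzian convex-valued mappings in finite dimensions [3, Chapter 9]. Their constants grow with the dimension, and there is no such selector in infinite dimensions [22].

Our main result, Theorem 4.2, concerns Hilbert spaces and fields whose graph has a convexity defect $\omega$ (Definition 2.4) with

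$$\int_0^1\omega(t)^2\,\frac{dt}{t}<\infty.\tag{2}$$

In both situations of [18, Theorem 4.1], with the qualification condition in the second, we show that $S$ is Lipschitz-like exactly when Lipschitzian partial selections can be extended to a fixed neighborhood of $\bar x$. In the surjective case, and for subsmooth graphs under a uniform qualification condition, we remove the SNC, normality, and dimension assumptions. Through every nearby point of $\operatorname{gph}S$ there then passes a selection with any prescribed constant $\ell>\operatorname{lip}S(\bar x,\bar y)$. We are not aware of an earlier result of this kind even for closed convex processes.

Our spaces and fields are more special than those in [18], and restrictions of both kinds are unavoidable. Condition (2) is sharp (Theorem 3.4). Normal regularity alone does not give even a continuous selection, and the result fails outside Hilbert spaces (Remark 4.5).

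Section 2 contains definitions and preliminary facts. Section 3 proves an extension theorem for general set-valued mappings, together with its sharpness. Section 4 treats the solution maps (1).

All spaces are real Hilbert spaces unless stated otherwise. They are identified with their duals, and products carry the Hilbert product norm. The closed ball of radius $r$ about $u$ is $B_r(u)$, and $B_r:=B_r(0)$.

## 2. Lipschitzian Properties and Convexity Defects

A mapping $F\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}F$ with modulus $\ell$ if $F(x)\cap V\subset F(x')+\ell\|x-x'\|B_1$ for some neighborhood $V$ of $\bar y$ and all $x,x'$ near $\bar x$. The infimum of these moduli is $\operatorname{lip}F(\bar x,\bar y)$.

Let $\Theta$ be locally closed. The Fréchet normal cone $\widehat N(u;\Theta)$ consists of all $n$ with $\langle n,u'-u\rangle\le o(\|u'-u\|)$ for $u'\in\Theta$. The limiting cone $N(\bar u;\Theta)$ consists of the weak limits of sequences $n_k\in\widehat N(u_k;\Theta)$ with $u_k\to\bar u$. At $\bar u$, the set $\Theta$ is called:

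- *normally regular* if the two cones agree;
- *SNC* if every such sequence that converges weakly to zero converges in norm;
- *subsmooth* [4] if, for each $\varepsilon>0$, one has $\langle n,u'-u\rangle\le\varepsilon\|n\|\,\|u'-u\|$ for all $u,u'\in\Theta$ near $\bar u$ and all $n\in\widehat N(u;\Theta)$.

These terms apply to mappings through their graphs. The coderivative $\widehat D^*F(x,y)(y^*)$ is the set of $x^*$ with $(x^*,-y^*)\in\widehat N((x,y);\operatorname{gph}F)$, and $D^*F$ is defined in the same way from $N$.

For (1), put $\bar z:=-f(\bar x,\bar y)$. All derivatives of $f$ are taken at $(\bar x,\bar y)$. We need the following part of [18, Theorem 4.1].

**Theorem 2.1 (Mordukhovich's characterization for regular fields).** *Let $f$ be strictly differentiable at $(\bar x,\bar y)$, and let $Q$ be locally closed-graph, SNC, and normally regular at $(\bar x,\bar y,\bar z)$. Assume that*

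$$0\in\nabla f^*z^*+D^*Q(\bar x,\bar y,\bar z)(z^*)\ \Longrightarrow\ z^*=0.\tag{3}$$

*Then $S$ is Lipschitz-like around $(\bar x,\bar y)$ if and only if*

$$(x^*,0)\in\nabla f^*z^*+D^*Q(\bar x,\bar y,\bar z)(z^*)\ \Longrightarrow\ x^*=0,\ z^*=0.\tag{4}$$

*If this holds and $\dim X<\infty$, then*

$$\operatorname{lip}S(\bar x,\bar y)=\sup\big\{\|x^*\|\ \big|\ (x^*,-y^*)\in\nabla f^*z^*+D^*Q(\bar x,\bar y,\bar z)(z^*),\ z^*\in Z,\ \|y^*\|\le1\big\}.\tag{5}$$

We also use three classical facts.

- Every $\ell$-Lipschitz mapping from a subset of $X$ into $Y$ has an $\ell$-Lipschitz extension to $X$ (Kirszbraun's theorem; see [5]).
- The points $u$ having a nearest point $p$ in a given nonempty closed set $\Theta$ are dense [6]. For such points $u-p\in\widehat N(p;\Theta)$.
- If $F$ is metrically regular around a point, that is, $F^{-1}$ is Lipschitz-like there, then for some $c$ one has $\|y^*\|\le c\|x^*\|$ whenever $x^*\in\widehat D^*F(x,y)(y^*)$ and $(x,y)$ is near that point [19, Theorem 1.54].

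**Definition 2.2 (extension property).** A mapping $F\colon X\rightrightarrows Y$ has the *extension property with bound* $\kappa\in[0,\infty)$ around $(\bar x,\bar y)$ if, whenever $\kappa\le\ell<\ell'$, there is $\rho>0$ with the following property. Every $\ell$-Lipschitz mapping whose graph is a nonempty subset of $\operatorname{gph}F\cap B_\rho(\bar x,\bar y)$ extends to an $\ell'$-Lipschitz selection of $F$ on $B_\rho(\bar x)$.

**Proposition 2.3 (consequences of the extension property).** *If $F$ has the extension property with bound $\kappa$, then $\operatorname{lip}F(\bar x,\bar y)\le\kappa$. Moreover, $F$ has a local selection $s$ with $s(\bar x)=\bar y$ and $\operatorname{lip}s(\bar x)\le\kappa$.*

**Proof.** The first assertion follows by extending mappings defined at a single point.

For the second, let $(\bar x,\bar y)=0$. Take $(\kappa+1/k)$-Lipschitz local selections $s_k$ with $s_k(0)=0$. Consider the mapping equal to $s_k$ on the sphere $\|x\|=t_k$ and to $s_{k+1}$ on the sphere $\|x\|=t_{k+1}$. If $t_k\downarrow0$ fast enough, its Lipschitz constant is at most

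$$(\kappa+1/k)\,\frac{t_k+t_{k+1}}{t_k-t_{k+1}}\le\kappa+2/k,$$

and it extends to a $(\kappa+3/k)$-Lipschitz selection on the shell between the spheres. Glue these extensions and put $s(0)=0$. The result is continuous. Subdividing segments shows that it is $(\kappa+3/k)$-Lipschitz on $B_{t_k}$. □

The next notion is a mean-square version of Michael's paraconvexity [17] and of the convexity defect in [2].

**Definition 2.4 (Dini convex sets).** Let $\omega\colon(0,\infty)\to[0,\infty)$ be nondecreasing. A set $\Theta$ has *convexity defect* $\omega$ around $\bar u\in\Theta$ if, for some $r>0$, the set $\Theta\cap B_r(\bar u)$ is closed and every finite convex combination $u=\sum\alpha_iu_i$ of its points satisfies

$$\sum\alpha_i\|u_i-u\|^2\le t^2\ \Longrightarrow\ \operatorname{dist}(u;\Theta)\le t\,\omega(t)\qquad(t>0).\tag{6}$$

We call $\Theta$ *Dini convex* around $\bar u$ if $\omega$ can be chosen to satisfy (2).

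Square summability conditions of this type are familiar from the parametrization theorems of Jones [13] and Toro [23]. Dini convexity and subsmoothness are preserved by affine isomorphisms, by passing to equivalent Hilbert norms, and by taking products with a Hilbert space. Closed convex sets have defect zero.

**Proposition 2.5 (quantitative normal regularity implies Dini convexity).** *Let $\Theta$ be closed around $\bar u$. Suppose that*

$$\langle n,u'-u\rangle\le\omega_0(\|u'-u\|)\,\|n\|\,\|u'-u\|$$

*for all distinct $u,u'\in\Theta$ near $\bar u$ and all $n\in\widehat N(u;\Theta)$, where $\omega_0\ge0$ is nondecreasing and satisfies (2). Then $\Theta$ is subsmooth at $\bar u$ and Dini convex around $\bar u$.*

**Proof.** Subsmoothness holds because $\omega_0(t)\to0$ as $t\downarrow0$. We may assume that $\omega_0\le1$.

Let $u$ satisfy the premise of (6) with $r$ small, so that $\operatorname{dist}(u;\Theta)\le t$. Suppose that this distance is positive. Take $v$ close to $u$ with a nearest point $p\in\Theta$, and put $t_i:=\|u_i-p\|$. Then $\sum\alpha_it_i^2\le t^2+\|u-p\|^2\le4t^2$. Distinguishing the cases $t_i\le\sqrt t$ and $t_i>\sqrt t$, we get

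$$\Big\langle\frac{v-p}{\|v-p\|},\,u-p\Big\rangle\le\sum\alpha_i\Big(t_i\,\omega_0(\sqrt t)+\frac{t_i^2}{\sqrt t}\Big)\le t\big(2\omega_0(\sqrt t)+4\sqrt t\big).$$

The left side tends to $\operatorname{dist}(u;\Theta)$ as $v\to u$. The function $2\omega_0(\sqrt t)+4\sqrt t$ satisfies (2). □

Prox-regular sets [21] correspond to $\omega_0(t)=Ct$.

## 3. Extending Lipschitzian Selections of Set-Valued Mappings

The metric projection onto a Dini convex set need not be single-valued. We replace it by a mapping obtained from a regularization of Lasry–Lions type [14]. Below, $\Delta$ denotes the difference of the values of a quantity at two arguments.

**Lemma 3.1 (almost monotone approximate projections).** *Let $\Theta\subset H$ have convexity defect $\omega$ around $0$, with radius $r$, and let $\lambda\ge2$. There is $P\colon H\to H$ such that, with $G:=I-P$,*

$$\langle\Delta P,\Delta G\rangle\ge-\lambda^{-1}\|\Delta P\|^2,\qquad\|\Delta P\|\le2\|\Delta u\|.\tag{7}$$

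*Suppose further that $d>0$ and $\sqrt\lambda\,\omega(\sqrt\lambda\,d)\le\eta\le1$. If $\|u\|<r/2$ and $p$ is a nearest point to $u$ in $\Theta$ with $\|u-p\|<d$, then*

$$\|Pu-p\|\le2\sqrt\eta\,\|u-p\|.\tag{8}$$

**Proof.** Let $\psi$ be the lower semicontinuous convex hull of the function equal to $\|\cdot\|^2$ on $\Theta\cap B_r$ and to $\infty$ elsewhere. Then $V:=\psi-\|\cdot\|^2$ is nonnegative and vanishes on $\Theta\cap B_r$.

For a convex combination $v=\sum\alpha_iu_i$ we have $\sum\alpha_i\|u_i\|^2-\|v\|^2=\sum\alpha_i\|u_i-v\|^2$. Hence (6) and passage to the limit give

$$V(v)<t^2\ \Longrightarrow\ \operatorname{dist}(v;\Theta)\le t\,\omega(t).\tag{9}$$

The function $v\mapsto\|u-v\|^2+V(v)/\lambda$ is the sum of $(1-1/\lambda)\|v\|^2$ and a proper lower semicontinuous convex function. Let $Pu$ be its unique minimizer. The optimality condition is $2(Pu+\lambda Gu)\in\partial\psi(Pu)$, so monotonicity of $\partial\psi$ gives the first inequality in (7). That inequality can be written as $(\lambda-1)\|\Delta P\|^2\le\lambda\langle\Delta P,\Delta u\rangle$, which gives the second.

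Now put $\delta:=\|u-p\|$. Since $p\in B_r$, strong convexity yields

$$\|u-Pu\|^2+\lambda^{-1}V(Pu)+\tfrac12\|p-Pu\|^2\le\delta^2.$$

In particular $V(Pu)\le\lambda\delta^2$. Letting $t\downarrow\sqrt\lambda\,\delta$ in (9), we obtain $\operatorname{dist}(Pu;\Theta)\le\eta\delta$. Thus $\|u-Pu\|\ge(1-\eta)\delta$, and the last display implies $\frac12\|p-Pu\|^2\le2\eta\delta^2$. □

The next proof is a graph transform argument in the spirit of Hadamard's method for invariant manifolds. Each step moves a point toward the set in $y$ and *away* from it in $x$. With this choice of signs, the almost monotonicity in (7) nearly preserves the Lipschitz constant.

**Theorem 3.2 (extension of selections).** *Let the graph of $F\colon X\rightrightarrows Y$ be Dini convex around $(\bar x,\bar y)$, and let $\kappa\ge0$. Suppose that $\|x^*\|\le\kappa\|y^*\|$ whenever $x^*\in\widehat D^*F(x,y)(y^*)$ and $(x,y)$ is near $(\bar x,\bar y)$. Then $F$ has the extension property with bound $\kappa$ around $(\bar x,\bar y)$.*

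**Proof.** Let $(\bar x,\bar y)=0$ and $\Theta:=\operatorname{gph}F$, and fix $\kappa\le\ell<\ell'$. After increasing $\ell$ slightly, rescaling the norm of $X$, and decreasing $\ell'$, we may assume that $\kappa<\ell=1<\ell'\le2$. Choose $r$ so that (6) and the coderivative estimate hold on $B_r$. Put

$$\beta:=\frac{1-\kappa^2}{1+\kappa^2},\quad\tau:=\frac\beta{18},\quad\eta:=\frac{\beta^2}{64},\quad\gamma:=1-\frac{\tau\beta}4,\quad c:=\frac{\ell'^2-1}2.$$

For $d_0>0$ define

$$d_k:=\gamma^kd_0,\qquad\lambda_k^{-1}:=d_k+\eta^{-2}\omega(\sqrt{d_k})^2.$$

Then $\sqrt{\lambda_k}\,d_k\le\sqrt{d_k}$, and so $\sqrt{\lambda_k}\,\omega(\sqrt{\lambda_k}\,d_k)\le\eta$. Since $\omega$ is nondecreasing,

$$\sum_{k\ge0}\omega(\sqrt{d_k})^2\le\frac2{\log(1/\gamma)}\int_0^{\sqrt{d_0/\gamma}}\omega(t)^2\,\frac{dt}t.$$

By (2) we can therefore fix $d_0$ so small that

$$9\sum_k\lambda_k^{-1}\le c,\qquad d_0+\sum_kd_k<r/2.\tag{10}$$

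In particular $\lambda_k\ge2$. Set $\ell_0^2:=1+c$ and $\ell_{k+1}^2:=\ell_k^2+9/\lambda_k$, so that $1<\ell_k\le\ell'$. Let $P_k,G_k$ be given by Lemma 3.1 for $\lambda_k$, and define

$$q_k(x,y):=\ell_k^2\|x\|^2-\|y\|^2,\qquad J_k(x,y):=(\ell_k^{-2}x,-y),\qquad T_k:=I+\tau J_kG_k.$$

*Step 1: $T_k$ reduces the distance to $\Theta$.* We claim that if $\|u\|<r/2$ and $\operatorname{dist}(u;\Theta)<d_k$, then

$$\operatorname{dist}(T_ku;\Theta)\le\gamma\operatorname{dist}(u;\Theta),\qquad\|T_ku-u\|\le\operatorname{dist}(u;\Theta).\tag{11}$$

By density and continuity, we may assume that $u$ has a nearest point $p\in\Theta$. The vector $m=(m_X,m_Y):=u-p$ is a Fréchet normal at $p\in B_r$. Thus $\|m_X\|\le\kappa\|m_Y\|$, which means that $\|m_Y\|^2-\|m_X\|^2\ge\beta\|m\|^2$. Consequently,

$$\|m+\tau J_km\|^2\le(1+\tau)^2\|m_X\|^2+(1-\tau)^2\|m_Y\|^2\le(1+\tau^2-2\tau\beta)\|m\|^2\le\Big(1-\frac{\tau\beta}2\Big)^2\|m\|^2.$$

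By (8), $\|G_ku-m\|\le\beta\|m\|/4$. Both estimates in (11) now follow from $\|J_k\|\le1$ and

$$T_ku-p=m+\tau J_km+\tau J_k(G_ku-m).$$

*Step 2: $T_k$ carries Lipschitzian graphs to Lipschitzian graphs.* Let $s_0\colon X\to Y$ be $1$-Lipschitz. For $\xi\in X$ define $u_k(\xi)=(x_k(\xi),y_k(\xi))$ by

$$u_0(\xi):=(\xi,s_0(\xi)),\qquad u_{k+1}:=T_k\circ u_k.$$

We prove by induction that $x_k$ maps $X$ onto $X$ and that

$$q_k(\Delta u_k)\ge c\|\Delta\xi\|^2.\tag{12}$$

These two properties imply that $u_k(X)$ is the graph of an $\ell_k$-Lipschitz mapping $s_k\colon X\to Y$. They are clear for $k=0$.

Assume them for $k$. By (7), $G_k$ is $3$-Lipschitz. Hence the first component of $x\mapsto T_k(x,s_k(x))$ differs from the identity by a mapping with Lipschitz constant at most $3\sqrt5\,\tau\le1/2$. The contraction principle shows that $x_{k+1}$ is onto. We also get

$$\|\Delta u_k\|^2\le5\|\Delta x_k\|^2\le20\|\Delta x_{k+1}\|^2.$$

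Expand the quadratic form $q_k$, and use $\Delta u_k=\Delta P_k+\Delta G_k$ together with (7):

$$\begin{aligned}q_k(\Delta u_{k+1})&\ge q_k(\Delta u_k)+2\tau\langle\Delta u_k,\Delta G_k\rangle-\tau^2\|\Delta G_k\|^2\\&\ge q_k(\Delta u_k)+2\tau\langle\Delta P_k,\Delta G_k\rangle\\&\ge q_k(\Delta u_k)-8\tau\lambda_k^{-1}\|\Delta u_k\|^2\\&\ge q_k(\Delta u_k)-9\lambda_k^{-1}\|\Delta x_{k+1}\|^2.\end{aligned}$$

This says that $q_{k+1}(\Delta u_{k+1})\ge q_k(\Delta u_k)$, which completes the induction.

*Step 3: passage to the limit.* Choose $\rho>0$ with $\rho(1+8/\sqrt c)<d_0$. Take a $1$-Lipschitz mapping whose graph $\Gamma$ is a nonempty subset of $\Theta\cap B_\rho$, and let $s_0$ be a Kirszbraun extension of it. By (11), every $T_k$ fixes the points of $\Gamma$. Hence every $s_k$ extends the given mapping.

Fix $(x_*,y_*)\in\Gamma$. Given $x\in B_\rho$ and $k$, choose $\xi$ with $x_k(\xi)=x$. Applying (12) to $\xi$ and $x_*$ gives $\|\xi-x_*\|\le4\rho/\sqrt c$, and so $\|u_0(\xi)\|<d_0$. By (10), (11), and induction, for all $j$ we have

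$$\|u_j(\xi)\|<r/2,\qquad\operatorname{dist}(u_j(\xi);\Theta)<d_j,\qquad\|u_{j+1}(\xi)-u_j(\xi)\|<d_j.$$

Take $j=k$. Since $s_{k+1}$ is $2$-Lipschitz, it follows that

$$\operatorname{dist}((x,s_k(x));\Theta)<d_k,\qquad\|s_{k+1}(x)-s_k(x)\|\le3d_k.$$

Thus $s_k$ converges uniformly on $B_\rho$. The limit is an $\ell'$-Lipschitz selection of $F$ extending the given mapping. □

For convex processes we obtain a global statement with no loss in the constant.

**Corollary 3.3 (selections of convex processes).** *Let the graph of $F\colon X\rightrightarrows Y$ be a closed convex cone, and let $\operatorname{dom}F=X$. Then $F$ has a positively homogeneous selection with Lipschitz constant*

$$\kappa:=\sup_{\|x\|\le1}\operatorname{dist}(0;F(x)).$$

**Proof.** The number $\kappa$ is finite by the Robinson–Ursescu theorem [9, Section 5B]. Every normal $(x^*,-y^*)$ to the graph belongs to its polar cone, so $\|x^*\|\le\kappa\|y^*\|$. Theorem 3.2 and rescaling give $(\kappa+1/k)$-Lipschitz selections on $B_k$ that vanish at $0$. A cluster point in the topology of pointwise weak convergence is a $\kappa$-Lipschitz selection on $X$ that vanishes at $0$.

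The set of all such selections is convex and compact in that topology. The dilations $s\mapsto t^{-1}s(t\,\cdot)$, $t>0$, act on it as commuting continuous affine mappings. The Markov–Kakutani theorem gives a common fixed point. □

Continuous homogeneous selections are known to exist in Banach spaces [7]. Let $K$ be a closed convex cone with $K-K=X$, and take $F(x)=K\cap(x+K)$. Corollary 3.3 gives a decomposition $x=x^+-x^-$ with Lipschitzian mappings $x\mapsto x^\pm\in K$. This answers the Lipschitz decomposition problem of [16] affirmatively for Hilbert spaces.

We next show that (2) cannot be weakened.

**Theorem 3.4 (sharpness of the square Dini condition).** *Let $\omega>0$ be nondecreasing, let $\omega(t)/t$ be nonincreasing, and suppose that (2) fails. Then there are a separable Hilbert space $Y$ and a mapping $F\colon\mathbb R^2\rightrightarrows Y$ with nonempty closed bounded convex values such that:*

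(a) *$F$ is Lipschitz continuous in the Hausdorff distance;*

(b) *$\operatorname{gph}F$ has convexity defect $\omega$ around each of its points;*

(c) *$F$ has no Lipschitzian selection on any nonempty open set.*

**Proof.** *Choice of parameters.* For $k\ge1$ put

$$r_k:=4^{-k},\qquad b_k:=\min\{\omega(r_k),k^{-1/2}\},\qquad a_k:=b_k-b_{k-1}/4,$$

with $b_0:=0$. The sequence $b_k/r_k$ is nondecreasing. Hence

$$0\le a_k\le b_k,\qquad\sum_{k\le m}a_k/r_k=b_m/r_m.\tag{13}$$

Since $\sum\omega(r_k)^2=\infty$, Cauchy's condensation test gives $\sum b_k^2=\infty$. The triangle inequality for finite sums then gives $\sum a_k^2=\infty$.

Let $A_k:=1+\sum_{j\le k}a_j^2$ and $w_k:=\max\{a_k,1/A_k\}\le1$. By the Abel–Dini theorem, $\sum a_k^2/A_k$ diverges and $\sum a_k^2/A_k^2$ converges. Also $\sum a_k^4\le\sum k^{-2}$. Therefore

$$\sum a_k^2w_k^2<\infty,\qquad\sum a_k^2w_k=\infty.\tag{14}$$

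*Construction.* Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $e(\varphi):=(\cos\varphi,\sin\varphi)$, with derivative $e'(\varphi)$. Let $Y$ be the Hilbert sum of countably many copies of $L^2(\mathbb T;\mathbb C)$, regarded as a real space. Fix a smooth function $\chi\ge0$ supported in $[-1,1]$ with $\int\chi^2=1$. Regard $\chi_k(\varphi):=w_k^{-1/2}\chi(\varphi/w_k)$ as a function on $\mathbb T$.

For $p\in\mathbb R^2$ and $\vartheta\in\mathbb T$ define $g_k(p,\vartheta)\in L^2(\mathbb T;\mathbb C)$ by

$$g_k(p,\vartheta)(\varphi):=a_kr_k\,\chi_k(\varphi-\vartheta)\exp\big(i\langle e'(\varphi),p\rangle/r_k\big).$$

Then $\|g_k\|=a_kr_k$, and $g_k$ is $a_k$-Lipschitz in $p$. Let $C$ denote constants independent of the indices and points involved. The support of $\chi_k$ and the inequality $a_k\le w_k$ give

$$\|\nabla_pg_k\,v\|\le a_k\big(|\langle e'(\vartheta),v\rangle|+w_k\|v\|\big),\qquad\|\partial_\vartheta g_k\|\le Cr_k.\tag{15}$$

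For $\theta\in\mathbb T^{\mathbb N}$ put $p_k(x,\theta):=x-\sum_{j>k}r_je(\theta_j)$. Let $\xi_1,\xi_2,\ldots$ be independent random vectors with a common smooth density supported in $B_{1/2}\subset\mathbb R^2$. Define

$$g^\xi(x,\theta):=\big(g_k(p_k(x,\theta)+r_k\xi_k,\theta_k)\big)_{k\ge1},\qquad h(x,\nu):=\mathbb E\max_\theta\langle\nu,g^\xi(x,\theta)\rangle.$$

The function $h(x,\cdot)$ is sublinear and continuous on $Y$. Let $F(x)$ be the closed bounded convex set with this support function.

*Proof of* (a). We use the classical kinematics of a chain of trailers. Fix $\xi$, an initial value of $\theta$, and an integer $m$. Let $x$ move with constant velocity $v$ for unit time. Keep $\theta_k$ fixed for $k>m$, and for $k=m,\ldots,1$ solve successively

$$r_k\dot\theta_k=\sigma_k:=\langle e'(\theta_k),\dot p_k\rangle.$$

Then $\dot p_m=v$ and $\dot p_{k-1}=\dot p_k-\sigma_ke'(\theta_k)$, so $\|\dot p_{k-1}\|^2=\|\dot p_k\|^2-\sigma_k^2$. It follows that $\|\dot p_k\|\le\|v\|$ and $\sum_{k\le m}\sigma_k^2\le\|v\|^2$.

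By (15), the $k$th component of $g^\xi$, $k\le m$, moves with speed at most $C|\sigma_k|+a_kw_k\|v\|$. By (14), the first $m$ components together move by at most $C\|v\|$. The remaining components move by at most $2\sum_{k>m}a_kr_k$. Letting $m\to\infty$, we obtain

$$|h(x+v,\nu)-h(x,\nu)|\le C\|v\|\,\|\nu\|,$$

which is (a).

*Proof of* (b). Fix $t>0$ and $\|\nu\|\le1$. Let $m$ be the number of indices $k$ with $r_k\ge t$, and let $\nu^m$ retain only the first $m$ components of $\nu$. Then

$$|h(x,\nu)-h(x,\nu^m)|\le\sum_{k>m}a_kr_k\le\tfrac43\,t\,\omega(t).$$

If $m\ge1$, consider

$$H(x_1,\ldots,x_m):=\max_\theta\sum_{k\le m}\big\langle\nu_k,g_k(p_k(x_k,\theta),\theta_k)\big\rangle,$$

which is $a_k$-Lipschitz in $x_k$. Its mollification $\widetilde H:=\mathbb EH(x_1+r_1\xi_1,\ldots,x_m+r_m\xi_m)$ satisfies $h(x,\nu^m)=\widetilde H(x,\ldots,x)$. Putting one derivative on $H$ and the other on the density gives $\|\nabla_j\nabla_k\widetilde H\|\le Ca_k/r_j$ for $j\le k$. By (13), the Hessian of $h(\cdot,\nu^m)$ is therefore bounded by

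$$C\sum_{k\le m}a_k/r_k\le C\omega(r_m)/r_m\le C\omega(t)/t.$$

The final bound is trivial when $m=0$.

Now let $(x,y)=\sum\alpha_i(x^i,y^i)$ be a convex combination of points of $\operatorname{gph}F$ with $\sum\alpha_i\|x^i-x\|^2\le t^2$. Taylor's formula yields

$$\operatorname{dist}(y;F(x))\le\sup_{\|\nu\|\le1}\Big[\sum\alpha_ih(x^i,\nu)-h(x,\nu)\Big]\le Ct\,\omega(t).$$

Replacing $F$ by $F/C$ gives (b) and does not affect (a) or (c).

*Proof of* (c). Put $\phi_k(x)(\varphi):=\exp(i\langle e'(\varphi),x\rangle/r_k)$. We have $\|p_k(x,\theta)+r_k\xi_k-x\|\le5r_k/6$ and $\cos(5/6)>1/2$. Evaluate the support function at the vector whose $k$th component is $-\phi_k(x)$ and whose other components vanish. This gives $c_0>0$, independent of $k$ and $x$, such that

$$\langle\phi_k(x),y_k\rangle\ge c_0\,a_kr_k\sqrt{w_k}\qquad\text{for all }y\in F(x).$$

Suppose that $s=(s_k)$ is a Lipschitzian selection on an open set. Let $\zeta\ge0$ be a smooth function with compact support in that set and with integral one. We have $(\partial_1^2+\partial_2^2)\phi_k=-r_k^{-2}\phi_k$ and $\|\nabla\phi_k\|\le C/r_k$. Integration by parts gives

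$$c_0\,a_kr_k\sqrt{w_k}\le\int\langle\phi_k,\zeta s_k\rangle\,dx=r_k^2\int\langle\nabla\phi_k,\nabla(\zeta s_k)\rangle\,dx\le C_\zeta\,r_k\|\nabla(\zeta s_k)\|_{L^2}.$$

Divide by $r_k$, square, and sum over $k$. Since $\nabla(\zeta s)\in L^2$, we obtain $\sum a_k^2w_k<\infty$, contrary to (14). □

## 4. Characterizations of Lipschitzian Stability by Selections

Throughout this section we assume:

**(H)** $X,Y,Z$ are Hilbert spaces, $f$ is strictly differentiable at $(\bar x,\bar y)\in\operatorname{gph}S$, and $\operatorname{gph}Q$ is Dini convex around $(\bar x,\bar y,\bar z)$.

Call $(x^*,y^*,z^*)$ an *adjoint triple* at $(x,y,z)\in\operatorname{gph}Q$ if

$$(x^*,-y^*)\in\nabla f^*z^*+\widehat D^*Q(x,y,z)(z^*).$$

An inequality holds *for nearby triples* if it holds for all adjoint triples at all points in some neighborhood of $(\bar x,\bar y,\bar z)$. Put

$$\kappa:=\inf\{\ell\ge0\mid\|x^*\|\le\ell\|y^*\|\text{ for nearby triples}\}\in[0,\infty].\tag{16}$$

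The uniform counterpart of (3) is the existence of $c>0$ such that

$$\|z^*\|\le c\,(\|x^*\|+\|y^*\|)\quad\text{for nearby triples}.\tag{17}$$

It holds whenever $f+Q$ is metrically regular around $((\bar x,\bar y),0)$, since by the Lyusternik–Graves theorem [9, Section 5E] metric regularity survives linearization of $f$.

We begin with a sufficient condition that uses neither surjectivity nor normal regularity.

**Theorem 4.1 (Lipschitzian selections of solution maps).** *Assume* (H), (17), *and $\kappa<\infty$. Then $S$ has the extension property with bound $\kappa$ around $(\bar x,\bar y)$. The last two assumptions hold, in particular, if $Q$ is SNC at $(\bar x,\bar y,\bar z)$ and (4) is satisfied.*

**Proof.** Let $(\bar x,\bar y)=0$. Write $A:=\nabla f$ and $E(x,y):=f(x,y)-f(0,0)-A(x,y)$, and define

$$\Theta:=\{(x,w,y)\in X\times Z\times Y\mid\bar z-w-A(x,y)\in Q(x,y)\}.$$

Then

$$y\in S(x)\iff(x,E(x,y),y)\in\Theta.\tag{18}$$

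The set $\Theta$ is affinely isomorphic to $\operatorname{gph}Q$, so it is Dini convex around $0$. Its Fréchet normals are exactly the vectors $(x^*,z^*,-y^*)$ formed from adjoint triples at the corresponding points of $\operatorname{gph}Q$.

It suffices to consider $\kappa<\ell<\ell'$. Fix $\ell_1\in(\ell,\ell')$. By (16) and (17), there is $M>0$ such that

$$\|x^*\|^2+M^{-2}\|z^*\|^2\le\ell^2\|y^*\|^2\quad\text{for nearby triples}.$$

Give $X\times Z$ the norm $(\|x\|^2+M^2\|w\|^2)^{1/2}$. The left side above is then the squared dual norm of $(x^*,z^*)$. So Theorem 3.2 applies, with bound $\ell$, to the mapping from $X\times Z$ to $Y$ with graph $\Theta$. Let $\rho_1$ be the radius it gives for the pair $(\ell,\ell_1)$.

Choose $\varepsilon>0$ with $\ell_1\varepsilon\le1/2$ and $\ell_1(1+\varepsilon)\le\ell'(1-\ell_1\varepsilon)$. By strict differentiability there is $\delta>0$ such that, on $B_\delta\times B_\delta$,

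$$M\|\Delta E\|\le\varepsilon(\|\Delta x\|+\|\Delta y\|),\qquad\|(x,E(x,y),y)\|\le\rho_1.$$

Put $\rho:=\delta/(3+4\ell')$.

Let $s_0$ be $\ell$-Lipschitz with nonempty graph in $\operatorname{gph}S\cap B_\rho$. The mapping $(x,E(x,s_0(x)))\mapsto s_0(x)$ is also $\ell$-Lipschitz, and its graph lies in $\Theta\cap B_{\rho_1}$. Extend it to an $\ell_1$-Lipschitz mapping $\sigma$ on $B_{\rho_1}$ with graph in $\Theta$. On $B_\delta\times B_\delta$, the mapping $\Psi(x,y):=\sigma(x,E(x,y))$ satisfies

$$\|\Delta\Psi\|\le\ell_1(1+\varepsilon)\|\Delta x\|+\ell_1\varepsilon\|\Delta y\|,\tag{19}$$

and $\Psi(x,s_0(x))=s_0(x)$ on the domain of $s_0$.

For $x\in B_\rho$ and $y\in B_\delta$, comparison with a point of $\operatorname{gph}s_0$ gives

$$\|\Psi(x,y)\|\le\rho+2\ell'\rho+(\delta+\rho)/2=\delta.$$

Thus $\Psi(x,\cdot)$ is a contraction of $B_\delta$. Its fixed point $s(x)$ belongs to $S(x)$ by (18). The mapping $s$ extends $s_0$ by uniqueness of the fixed point, and it is $\ell'$-Lipschitz by (19).

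For the last assertion, it suffices to show that $\|x^*\|+\|z^*\|\le C\|y^*\|$ for nearby triples and some $C$. Otherwise there are triples, at points converging to $(\bar x,\bar y,\bar z)$, with $\|x_k^*\|+\|z_k^*\|=1$ and $y_k^*\to0$. Along a subsequence they converge weakly, and the limit is zero by (4). The corresponding normals $\big((x_k^*,-y_k^*)-A^*z_k^*,\,-z_k^*\big)$ to $\operatorname{gph}Q$ then tend to zero in norm by the SNC property. This contradicts the normalization. □

We now prove the main result. Its cases (i) and (ii) correspond to the two parts of [18, Theorem 4.1]. Case (iii) is a version of the second part without normal compactness.

**Theorem 4.2 (characterizations of Lipschitzian stability by selections).** *Assume* (H) *and one of the following:*

(i) *$\nabla_xf$ is surjective and $Q=Q(y)$;*

(ii) *$Q$ is normally regular and SNC at $(\bar x,\bar y,\bar z)$, and (3) holds;*

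(iii) *$Q$ is subsmooth at $(\bar x,\bar y,\bar z)$, and (17) holds.*

*Then the following are equivalent:*

(a) *$S$ is Lipschitz-like around $(\bar x,\bar y)$;*

(b) *$\kappa<\infty$;*

(c) *$S$ has the extension property around $(\bar x,\bar y)$ with some bound.*

*When they hold, the bound in* (c) *can be taken to be $\kappa$. One has $\kappa=\operatorname{lip}S(\bar x,\bar y)$ in cases* (i) *and* (iii)*, and also in case* (ii) *if $\dim X<\infty$.*

*In case* (iii) *these properties are further equivalent to the existence of one Lipschitzian local selection $s$ with $s(\bar x)=\bar y$, and then*

$$\operatorname{lip}S(\bar x,\bar y)=\min_s\operatorname{lip}s(\bar x)=\limsup_{x\to\bar x}\frac{\operatorname{dist}(\bar y;S(x))}{\|x-\bar x\|},\tag{20}$$

*where the minimum is taken over all such selections.*

**Proof.** We keep the notation of the preceding proof. First, (17) holds in every case. In case (i) this follows from $x^*=\nabla_xf^*z^*$ and surjectivity. In case (ii), failure of (17) would give triples with $\|z_k^*\|=1$ and $x_k^*,y_k^*\to0$. Then $z_k^*\to0$ weakly by (3), and in norm by the SNC property, which is impossible.

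Theorem 4.1 and Proposition 2.3 now give (b)⇒(c)⇒(a), with bound $\kappa$ and with $\operatorname{lip}S(\bar x,\bar y)\le\kappa$. It remains to estimate $\kappa$ from above.

*Case* (i). Assume (a), and fix $\ell>\operatorname{lip}S(\bar x,\bar y)$ and $\varepsilon>0$. The mapping $(x,y)\mapsto(y,-f(x,y))$ has a surjective strict derivative, so it is open at $(\bar x,\bar y)$. Thus every $(y,z)\in\operatorname{gph}Q$ sufficiently near $(\bar y,\bar z)$ satisfies $z=-f(x,y)$ for some $x$ as near to $\bar x$ as we wish. In particular $y\in S(x)$.

For a unit vector $u\in X$ and small $t>0$, choose $y_t\in S(x+tu)$ with $\|y_t-y\|\le\ell t$. If the neighborhoods are small enough, then $\|E(x+tu,y_t)-E(x,y)\|\le\varepsilon t$. Let $(x^*,y^*,z^*)$ be an adjoint triple at $(x,y,z)$; in this case the set of triples does not depend on $x$. By (18) and the definition of Fréchet normals,

$$t\langle x^*,u\rangle-\varepsilon t\|z^*\|-\ell t\|y^*\|\le o(t).$$

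Hence $\|x^*\|\le\ell\|y^*\|+\varepsilon\|z^*\|$ for nearby triples. Using (17) and letting $\varepsilon\downarrow0$, we get $\kappa\le\ell$.

*Case* (ii). If (a) holds, Theorem 2.1 gives (4), so $\kappa<\infty$ by Theorem 4.1. Suppose also that $\dim X<\infty$, and let $0<\ell<\kappa$. There are triples, at points converging to $(\bar x,\bar y,\bar z)$, with $\|x_k^*\|=1>\ell\|y_k^*\|$. They are bounded by (17). A weak subsequential limit satisfies the inclusion in (5) with $\|x^*\|=1$ and $\|y^*\|\le1/\ell$. Thus $\operatorname{lip}S(\bar x,\bar y)\ge\ell$.

*Case* (iii). Let $\mu$ denote the upper limit in (20). We show that $\kappa\le\mu$, and we may assume that $\mu<\infty$. Fix $\ell>\mu$ and $\varepsilon\in(0,1)$. Choose $t>0$ so small that:

- for every unit vector $u\in X$ there is $y_u\in S(tu)$ with $\|y_u\|\le\ell t$ and $\|E(tu,y_u)\|\le\varepsilon t$;
- the subsmoothness inequality for $\Theta$ holds with this $\varepsilon$ on $B_{(\ell+2)t}$.

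Let $\zeta\in\Theta\cap B_{\varepsilon t}$ and $n=(x^*,z^*,-y^*)\in\widehat N(\zeta;\Theta)$. With $\zeta_u:=(tu,E(tu,y_u),y_u)\in\Theta$, we have

$$t\langle x^*,u\rangle-\ell t\|y^*\|-2\varepsilon t\|n\|\le\langle n,\zeta_u-\zeta\rangle\le\varepsilon(\ell+3)t\|n\|.$$

Together with (17), this gives

$$\|x^*\|\le\ell\|y^*\|+\varepsilon(\ell+5)(1+c)(\|x^*\|+\|y^*\|)\quad\text{for nearby triples}.$$

Letting $\varepsilon\downarrow0$ and then $\ell\downarrow\mu$ yields $\kappa\le\mu$.

Clearly $\mu\le\operatorname{lip}S(\bar x,\bar y)$, and $\mu\le\operatorname{lip}s(\bar x)$ for every local selection $s$ with $s(\bar x)=\bar y$. If $\kappa<\infty$, Proposition 2.3 supplies such a selection with $\operatorname{lip}s(\bar x)\le\kappa$. This proves the remaining equivalences and (20). □

The new content of Theorem 4.2 lies in its assertions about selections. The equivalence of (a) and (b) follows established lines; compare [1, 19] and, for convex and subsmooth graphs, [12, 24].

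The selections can be assembled into one Lipschitzian family that contains all nearby solutions.

**Corollary 4.3 (Lipschitzian parametrization of solutions).** *Under the assumptions of Theorem 4.1, for every $\varepsilon>0$ there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ and a mapping $R\colon U\times V\to Y$ such that $R(x,v)\in S(x)$, $R(x,v)=v$ whenever $v\in S(x)$, and*

$$\|R(x,v)-R(x',v')\|\le(\kappa+\varepsilon)\|x-x'\|+(1+\varepsilon)\|v-v'\|.$$

**Proof.** Choose $\kappa<\ell<\ell'\le\min\{\kappa+\varepsilon,(1+\varepsilon)\ell\}$. Add a parameter $v\in Y$, with reference value $\bar y$, on which $f$ and $Q$ do not depend. Give the new parameter space the norm $(\|x\|^2+\ell^{-2}\|v\|^2)^{1/2}$. This preserves (H), (17), and $\kappa$. The mapping $(x,v)\mapsto v$, defined on $\operatorname{gph}S$ near $(\bar x,\bar y)$, is an $\ell$-Lipschitz partial selection of the new solution map. Let $R$ be its $\ell'$-Lipschitz extension. □

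In Hilbert spaces, the next statement upgrades the continuous and calm selection that [8] provides for convex-graph fields. It also strengthens [18, Corollary 4.2] for parameter-independent fields.

**Corollary 4.4 (implicit functions under Robinson's condition).** *Let $f$ be strictly differentiable at $(\bar x,\bar y)\in\operatorname{gph}S$, and let $Q=Q(y)$ have closed convex graph. Suppose that $0$ is an interior point of the range of*

$$\widetilde L(y):=f(\bar x,\bar y)+\nabla_yf\,(y-\bar y)+Q(y).$$

*Then $S$ has the extension property with bound $\operatorname{lip}S(\bar x,\bar y)<\infty$, and (20) holds.*

**Proof.** By the Robinson–Ursescu theorem, $\widetilde L$ is metrically regular around $(\bar y,0)$. Hence $\|z^*\|\le c\|y^*\|$ for nearby triples. Since $x^*=\nabla_xf^*z^*$, we obtain (17) and $\kappa<\infty$. Now apply case (iii) of Theorem 4.2. □

**Remark 4.5 (the role of the hypotheses).**

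*Condition (2) is optimal.* Let $\omega$ and $F$ be as in Theorem 3.4, and take $f(x,y)=-x$ and $Q=F^{-1}$. Then $\operatorname{gph}Q$ has defect $\omega$, condition (i) of Theorem 4.2 holds, and $S=F$ is Lipschitz-like. Yet $S$ has no Lipschitzian local selection. So, among moduli with $\omega(t)/t$ nonincreasing, case (i) is valid for all fields with defect $\omega$ exactly when (2) holds.

*Normal regularity cannot replace Dini convexity.* Let $X=Y=Z=\mathbb C$, $f(x,y)=-x$, and $Q(y)=\{z\mid z^3=y^2\}$. Away from the origin, $\operatorname{gph}Q$ is a smooth surface whose tangent planes tend to $\{0\}\times\mathbb C$ at the origin. Since $|y|=|z|^{3/2}$ on the graph, both normal cones at the origin equal $\mathbb C\times\{0\}$. Thus the hypotheses of both parts of [18, Theorem 4.1] hold, and so does (4). A continuous local selection would satisfy $s(x)^2=x^3$. Comparing winding numbers on a small circle shows that this is impossible.

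*Hilbert spaces cannot be replaced by reflexive ones.* The following argument is standard. Let $Y$ be any separable reflexive space that is not isomorphic to a Hilbert space. It has an uncomplemented closed subspace $Y_0$ by [15]. Let $\pi\colon Y\to X=Z:=Y/Y_0$ be the quotient mapping, and take $f(x,y)=\pi y-x$ and $Q\equiv\{0\}$. Then $S=\pi^{-1}$ is Lipschitz-like. A Lipschitzian local selection would be Gâteaux differentiable at some point [5, Chapter 6]. Its derivative there would be a bounded linear right inverse of $\pi$, and $Y_0$ would be complemented.

Two limitations remain. Graphs with corners of complementarity type are not Dini convex, so our results do not apply at such points. Also, the counterexample of Theorem 3.4 is infinite-dimensional, and we have not determined the optimal modulus for finite-dimensional or SNC fields.
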